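\documentclass[preprint,authoryear]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}

\def\EE{\mathbb{E}}
\def\RR{\mathbb{R}}
\def\G{\mathbf{\Gamma}}
\def\M{\mathbf{M}}
\def\N{\mathbf{N}}
\def\Q{\mathbf{Q}}
\def\PP{\mathbf{P}}
\def\Risk{\mathcal{R}_{\hat{\sigma}^2,x_0}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\var}{var}

\newtheorem{prop}{Proposition}[section]
\newtheorem{defi}[prop]{Definition}

\begin{document}

\begin{frontmatter}
\title{A sum-and-difference proof of the Risk formula for variance estimation in Gaussian processes with model misspecification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Bachoc (2013) obtained a closed-form expression for the Risk of a quadratic estimator of the variance hyper-parameter, in Kriging with a misspecified correlation function. A simpler proof is given here. The error of the predictive variance is compared on two independent samples, and the difference factors into a bilinear form in two independent vectors. Hence only covariances have to be computed. No fourth moment formula, matrix square root, diagonalization or integration by parts is needed. Bachoc's convergence result for the Leave-One-Out criterion is then recovered, without its summability assumption.
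\end{abstract}
\end{frontmatter}

\section{Introduction}

A Kriging model \citep{Stein99} returns, at each new point, a prediction and a predictive variance. When the correlation function of the model is wrong, the predictive variance can be far from the actual mean square error, by an amount which depends on how the variance hyper-parameter is estimated.

\citet{Bachoc13} measures this discrepancy by a criterion called the Risk. The main theorem of that paper, its Proposition 2.2, gives the Risk of every estimator that is quadratic in the observations. Numerical evaluation of the formula leads there to the finding that, for irregular designs, Cross Validation (CV) withstands misspecification better than Maximum Likelihood (ML). The comparison of the two methods is pursued in \citet{Bachoc18}, \citet{GS21} and \citet{NKKM23}.

The known routes to the formula share an easy first step, the calculation of the conditional mean square error. It rests on the following property.
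\begin{itemize}
\item[(G)] Two jointly Gaussian vectors that are uncorrelated are independent.
\end{itemize}
One must then integrate a polynomial of degree four in the observations, and further tools are brought in for this purpose. \citet[Appendix A]{Bachoc13} whitens the observations with a matrix square root, expands the Risk into six terms, applies a fourth moment lemma whose proof is omitted, and undoes the whitening. The shortest complete proof of such a lemma that we know of uses the spectral theorem, rotation invariance and the value $3$ of the fourth moment of a standard Gaussian variable \citep[see e.g.][Lemmas 1 and 2]{BNZ20}. Whitening can be avoided with the pairing formula of \citet{Isserlis18}, a case of which is used by \citet{PR25} for related error criteria. That formula needs a proof in turn, for instance by Gaussian integration by parts \citep[Section 2.1.2]{Berglund26}.

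We show that all these tools can be replaced by a second application of (G). If $y'$ is an independent copy of the observation vector $y$, and $\Q$ is a symmetric matrix, then
\begin{equation} \label{eq: factor}
y^t \Q y - y'^t \Q y' = (y+y')^t \Q (y-y'),
\end{equation}
and the sum and the difference on the right are independent. The mean square of \eqref{eq: factor} is therefore read off from their covariance matrices, in one line. The gain over the proofs above lies in the steps and prerequisites that disappear: there is no change of basis, no enumeration of indices and no calculus.

The device itself is classical. The independence of the sum and the difference is the property studied by \citet{Kac39}, and its combination with \eqref{eq: factor} is the usual way to prove decoupling inequalities for Gaussian chaos of order two; see \citet[Section 3.2]{LT91} and, for general orders, \citet{AG93}. The variance of a Gaussian quadratic form, which we derive on the way, is also a textbook formula. Our contribution is to use this device for the exact calculation of the Risk, so that the whole theorem follows from (G).

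Section \ref{section: framework} sets the notation and states the Risk formula, whose complete proof is \ref{app: main}. Section \ref{section: MLCV} deals with the ML and CV estimators and with the convergence result of \citet{Bachoc13}. It is not needed for the Risk formula.

\section{Framework and expression of the Risk} \label{section: framework}

The setting and notation are those of \citet{Bachoc13}. Let $Y$ be a centered stationary Gaussian process on $\mathcal{X}$, with variance one and correlation function $R_1$. It is modeled with the covariance function $\sigma^2 R_2$, where the correlation function $R_2$ is fixed and $\sigma^2$ is estimated. For $i \in \{1,2\}$, the symbols $\EE_i$ and $\var_i$ refer to the centered Gaussian law with covariance function $R_i$.

The data are $y = (Y(x_1),\dots,Y(x_n))^t$ and the value to predict is $y_0 = Y(x_0)$. Put $(\gamma_i)_j = R_i(x_j-x_0)$ and $(\G_i)_{j,k} = R_i(x_j-x_k)$, the matrices $\G_1$ and $\G_2$ being invertible, and let
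\[
\hat{y}_0 = \gamma_2^t \G_2^{-1} y, \qquad
c_i = 1 - \gamma_i^t \G_i^{-1} \gamma_i, \qquad
a = \G_2^{-1}\gamma_2 - \G_1^{-1}\gamma_1 .
\]
Given an estimator $\hat{\sigma}^2$, the model predicts $\hat{y}_0$ with predictive variance $\hat{\sigma}^2 c_2$. The vector $a$ is the error on the Kriging weights.

\begin{defi}[\citealp{Bachoc13}]
The Risk of $\hat{\sigma}^2$ at $x_0$ is
\[
\Risk = \EE_1 \left[ \left( \EE_1 \left[ (\hat{y}_0-y_0)^2 \mid y \right] - \hat{\sigma}^2 c_2 \right)^2 \right].
\]
\end{defi}

\begin{prop}[\citealp{Bachoc13}, Proposition 2.2] \label{prop: main}
Let $\hat{\sigma}^2$ be any real quadratic form in $y$, written $y^t \M y$ with $\M$ symmetric. Set $\M_0 = a a^t \G_1$, $\M_1 = \M \G_1$ and $\N = \M_0 - c_2 \M_1$. Then
\begin{equation} \label{eq: short}
\Risk = \left( c_1 + \tr(\N) \right)^2 + 2 \tr(\N^2).
\end{equation}
Equivalently, with $f(\mathbf{A},\mathbf{B}) = \tr(\mathbf{A})\tr(\mathbf{B}) + 2\tr(\mathbf{A}\mathbf{B})$,
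\begin{equation} \label{eq: long}
\begin{split}
\Risk = {} & f(\M_0,\M_0) + 2 c_1 \tr(\M_0) - 2 c_2 f(\M_0,\M_1) \\
& + c_1^2 - 2 c_1 c_2 \tr(\M_1) + c_2^2 f(\M_1,\M_1).
\end{split}
\end{equation}
\end{prop}

Equation \eqref{eq: long} is the original form of the result. The two terms of \eqref{eq: short} are the squared mean and the variance of the error made by the predictive variance.

Taking $\M$ symmetric excludes no estimator, since $\M$ and $(\M+\M^t)/2$ define the same quadratic form. This convention is left implicit in the original statement, but it is assumed in the lemma used to prove it, and it is necessary. Indeed, take $n=2$, $x_j = j$ and $R_1(h) = R_2(h) = \max(1-|h|,0)$, so that $\G_i = \mathbf{I}$ and $\gamma_i = 0$. The matrix $\M = \left( \begin{smallmatrix} 0 & 1 \\ -1 & 0 \end{smallmatrix} \right)$ gives $\hat{\sigma}^2 = 0$, whose Risk is $1$, whereas \eqref{eq: long} without symmetrization would give $-3$.

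\section{Case of the ML and CV estimators} \label{section: MLCV}

Let $\hat{y}_{i,-i}$ and $c_{i,-i}^2$ be the conditional mean and variance of $y_i$ given the other observations, under the covariance function $R_2$. The two estimators compared in \citet{Bachoc13} are
\[
\hat{\sigma}^2_{ML} = \frac{1}{n} y^t \PP y
\qquad \text{and} \qquad
\hat{\sigma}^2_{CV} = \frac{1}{n} \sum_{i=1}^n \frac{(y_i - \hat{y}_{i,-i})^2}{c_{i,-i}^2},
\]
where $\PP = \G_2^{-1}$. The Leave-One-Out formulas of \citet{Dubrule83}, which we rederive from (G) in \ref{app: CV}, read
\begin{equation} \label{eq: LOO}
y_i - \hat{y}_{i,-i} = \frac{(\PP y)_i}{\PP_{i,i}}, \qquad c_{i,-i}^2 = \frac{1}{\PP_{i,i}} .
\end{equation}
Hence Proposition \ref{prop: main} applies to ML with $\M = \PP/n$, and to CV with $\M = \PP \mathbf{D}^{-1} \PP / n$, where $\mathbf{D}$ is the diagonal part of $\PP$.

The CV estimator is motivated in \citet[Appendix C]{Bachoc13} by its mean square convergence on a regular grid, when the model is well specified. The assumptions there are that $R_2$ has a continuous, strictly positive Fourier transform and is summable on the grid. The second assumption can be dropped.

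\begin{prop} \label{prop: CV}
Let $\mathcal{X} = \RR^d$, let $\delta>0$, and let $x_1,\dots,x_n$ be distinct points of $\delta \mathbb{Z}^d$. Suppose that
\[
R_1(h) = R_2(h) = \int_{\RR^d} e^{\mathrm{i} \omega^t h} \hat{R}_2(\omega) \, d\omega,
\]
where $\hat{R}_2$ is integrable, non-negative, and at least $m>0$ on $[-\pi/\delta,\pi/\delta]^d$. Then, with $\lambda = m (2\pi/\delta)^d$,
\[
\EE_1(\hat{\sigma}^2_{CV}) = 1 \qquad \text{and} \qquad \var_1(\hat{\sigma}^2_{CV}) \leq \frac{2}{\lambda n}.
\]
\end{prop}

If the true covariance function is $\sigma^2 R_2$, we apply this to $Y/\sigma$. The criterion $C_{LOO} = \hat{\sigma}^2_{CV}/\sigma^2$ then has mean one and tends to one in mean square, which is the original conclusion.

\section{Conclusion}

The Risk formula follows from two uses of the independence of uncorrelated Gaussian vectors. The first separates the optimal prediction residual from the data. The second separates the sum of two samples from their difference. The same property gives the Leave-One-Out formulas, and a lower bound on the spectral density then suffices for the convergence of CV on a grid. The advantage of CV over ML under misspecification, reported in \citet{Bachoc13}, is a numerical finding which depends on the design, and we make no claim about it.

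\appendix

\section{Proof of Proposition \ref{prop: main}} \label{app: main}

All the expectations below are finite, being those of polynomials in Gaussian variables.

The centered variable $e = y_0 - \gamma_1^t \G_1^{-1} y$ satisfies $\EE_1(y e) = \gamma_1 - \gamma_1 = 0$. Hence $\EE_1(e^2) = \EE_1(y_0 e) = c_1$, and $e$ is independent of $y$ by (G). As $\hat{y}_0 - y_0 = a^t y - e$, we get $\EE_1[(\hat{y}_0-y_0)^2 \mid y] = (a^t y)^2 + c_1$. The Risk is thus the mean square of
\[
c_1 + y^t \Q y, \qquad \text{where } \Q = a a^t - c_2 \M \text{ is symmetric and } \Q \G_1 = \N .
\]
The mean of this variable is $c_1 + \EE_1 \tr(\Q y y^t) = c_1 + \tr(\N)$.

For its variance, let $y'$ be an independent copy of $y$, and put $u = y+y'$ and $v = y-y'$. These centered vectors are jointly Gaussian, with
\[
\EE_1(u u^t) = \EE_1(v v^t) = 2\G_1, \qquad \EE_1(u v^t) = \G_1 - \G_1 = 0,
\]
so they are independent by (G). Since $\Q$ is symmetric, $u^t \Q v = y^t \Q y - y'^t \Q y'$, which is the difference of two independent copies of $y^t \Q y$. Therefore
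\begin{equation} \label{eq: variance}
2 \var_1(y^t \Q y)
= \EE_1 \left[ (u^t \Q v)^2 \right]
= \EE_1 \tr( \Q \, v v^t \, \Q \, u u^t )
= 4 \tr( \Q \G_1 \Q \G_1 ),
\end{equation}
where independence allows us to replace $v v^t$ and $u u^t$ by their means.

The variance is thus $2\tr(\N^2)$, and adding the squared mean gives \eqref{eq: short}. The right-hand side of \eqref{eq: short} equals $c_1^2 + 2 c_1 \tr(\N) + f(\N,\N)$, which is \eqref{eq: long} because $f$ is bilinear and symmetric. \qed

\section{Proof of \eqref{eq: LOO} and of Proposition \ref{prop: CV}} \label{app: CV}

Let $w = \PP y$, so that $\EE_2(w y^t) = \mathbf{I}$ and $\EE_2(w w^t) = \PP$. By (G), under $R_2$, the centered variable $w_i/\PP_{i,i}$ is independent of $(y_j)_{j \neq i}$. Moreover $y_i - w_i/\PP_{i,i}$ is a linear function of $(y_j)_{j \neq i}$. This function is therefore $\hat{y}_{i,-i}$, and $c_{i,-i}^2 = \var_2(w_i/\PP_{i,i}) = 1/\PP_{i,i}$, which proves \eqref{eq: LOO}. As $c_{i,-i}^2 \leq \var_2(y_i) = 1$, we also have $\PP_{i,i} \geq 1$.

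We now work under the assumptions of Proposition \ref{prop: CV}. The estimator $\hat{\sigma}^2_{CV} = \frac{1}{n} \sum_i w_i^2/\PP_{i,i}$ has mean one. Equation \eqref{eq: variance} was proved using only the symmetry of $\Q$. With $\Q = \PP \mathbf{D}^{-1} \PP/n$, it gives
\begin{equation} \label{eq: varCV}
\var_1(\hat{\sigma}^2_{CV})
= \frac{2}{n^2} \sum_{i,j=1}^n \frac{\PP_{i,j}^2}{\PP_{i,i} \PP_{j,j}}
\leq \frac{2}{n^2} \sum_{i=1}^n \frac{1}{\PP_{i,i}} \sum_{j=1}^n \PP_{i,j}^2 .
\end{equation}

The next bound is obtained as in \citet[Appendix C]{Bachoc13}. The functions $\omega \mapsto e^{\mathrm{i}\omega^t x_k}$ are orthogonal on $[-\pi/\delta,\pi/\delta]^d$, so that, for $\epsilon \in \RR^n$,
\[
\epsilon^t \G_2 \epsilon
= \int_{\RR^d} \Big| \sum_{k=1}^n \epsilon_k e^{\mathrm{i} \omega^t x_k} \Big|^2 \hat{R}_2(\omega) \, d\omega
\geq m \left( \frac{2\pi}{\delta} \right)^d \sum_{k=1}^n \epsilon_k^2
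= \lambda \sum_{k=1}^n \epsilon_k^2 .
\]
Taking for $\epsilon$ the $i$-th column of $\PP$ yields $\PP_{i,i} \geq \lambda \sum_j \PP_{i,j}^2$. Each term of the last sum over $i$ in \eqref{eq: varCV} is thus at most $1/\lambda$, and the proposition follows. \qed

\begin{thebibliography}{99}

\bibitem[Arcones and Gin\'e(1993)]{AG93}
Arcones, M.A., Gin\'e, E., 1993. On decoupling, series expansions, and tail behavior of chaos processes. Journal of Theoretical Probability 6, 101--122.

\bibitem[Bachoc(2013)]{Bachoc13}
Bachoc, F., 2013. Cross Validation and Maximum Likelihood estimations of hyper-parameters of Gaussian processes with model misspecification. Computational Statistics and Data Analysis 66, 55--69. arXiv:1301.4320.

\bibitem[Bachoc(2018)]{Bachoc18}
Bachoc, F., 2018. Asymptotic analysis of covariance parameter estimation for Gaussian processes in the misspecified case. Bernoulli 24. arXiv:1412.1926.

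\bibitem[Bartczak et~al.(2020)]{BNZ20}
Bartczak, M., Nayar, P., Zwara, S., 2020. Sharp variance-entropy comparison for nonnegative Gaussian quadratic forms. arXiv:2005.11705.

\bibitem[Berglund(2026)]{Berglund26}
Berglund, N., 2026. Topics in Gaussian Wiener chaos expansion. arXiv:2605.14630.

\bibitem[Dubrule(1983)]{Dubrule83}
Dubrule, O., 1983. Cross validation of Kriging in a unique neighborhood. Mathematical Geology 15, 687--699.

\bibitem[Ginsbourger and Sch\"arer(2021)]{GS21}
Ginsbourger, D., Sch\"arer, C., 2021. Fast calculation of Gaussian Process multiple-fold cross-validation residuals and their covariances. arXiv:2101.03108.

\bibitem[Isserlis(1918)]{Isserlis18}
Isserlis, L., 1918. On a formula for the product-moment coefficient of any order of a normal frequency distribution in any number of variables. Biometrika 12, 134--139.

\bibitem[Kac(1939)]{Kac39}
Kac, M., 1939. On a characterization of the normal distribution. American Journal of Mathematics 61, 726--728.

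\bibitem[Ledoux and Talagrand(1991)]{LT91}
Ledoux, M., Talagrand, M., 1991. Probability in Banach Spaces. Springer, Berlin.

\bibitem[Naslidnyk et~al.(2023)]{NKKM23}
Naslidnyk, M., Kanagawa, M., Karvonen, T., Mahsereci, M., 2023. Comparing scale parameter estimators for Gaussian process interpolation with the Brownian motion prior: leave-one-out cross validation and maximum likelihood. arXiv:2307.07466.

\bibitem[Pronzato and Rendas(2025)]{PR25}
Pronzato, L., Rendas, M.-J., 2025. Weighted leave-one-out cross validation. arXiv:2505.19737.

\bibitem[Stein(1999)]{Stein99}
Stein, M.L., 1999. Interpolation of Spatial Data: Some Theory for Kriging. Springer, New York.

\end{thebibliography}

\end{document}
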